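\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof That Consecutive Blocking Maximizes Age Under Uniform Random Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a base station that picks one of $N\geq 2$ users uniformly and independently in each of $T$ time slots. An adversary fixes in advance at most $\alpha T$ slots to block, with at most one blocked user per slot. Banerjee and Ulukus showed that the average age of information is maximized by blocking a single user in consecutive slots at the center of the horizon. We give a short proof of this theorem. The key step writes the age of a user as a constant plus two sums, every term of which is maximized by a centered block. The proof identifies all optimal strategies and the exact optimal age. We also give a short proof of the corresponding result for uniformly chosen sub-carriers.
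\end{abstract}

\section{Introduction}
The \emph{age of information} measures how long a receiver has gone without a fresh update \cite{kaul}; see \cite{survey} for a survey. Since age accumulates between updates, the harm done by a jammer depends on when it jams, and not only on how often. In this paper, we revisit the question of which jamming pattern is the most harmful to a uniformly random scheduler.

Reference \cite{bu} answers this question for an adversary that can block a fraction $\alpha$ of a finite horizon. Its main result, \cite[Theorem~1]{bu} together with the summary following its proof, states that the adversary should use its whole budget, on one user, in consecutive slots, at the center of the horizon. The proof is a sequence of local improvements. It compares a run of blocked slots with its mirror image, shifts a run toward the center, moves two runs toward each other, and transfers runs between users. The last two steps are written out for two runs and for two users, respectively. Reference \cite{game} uses this result to study equilibria, and the extended treatment in \cite{fresh} keeps the shifting lemmas.

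Closely related results appeared earlier in remote estimation. Reference \cite{zhang} shows that consecutive attacks maximize the average estimation error over an otherwise lossless link. Reference \cite{qin} shows that, for a single lossy link, a centered run of attacks is optimal. We rely on the restatement of the latter result in \cite[Lemma~5]{qin2}, and the proof that we compare with is that of \cite{bu}.

In this paper, we prove the theorem of \cite{bu} for all $N\geq2$, all horizons and all budgets, without shifting any runs. We keep the starting point of \cite{bu}, which expresses the age as a sum over intervals of slots. We then measure time with a clock that \emph{stops during blocked slots}. In this clock, the age of a user is a constant, plus one term for each blocked slot, plus one term for each pair of blocked slots. The terms of the first kind are largest at the center, and those of the second kind are largest when the blocked slots are consecutive. An elementary product inequality reduces $N$ users to one. We treat the sub-carrier model of \cite{bu} by a separate short induction. Our contribution is these proofs, and they use none of the cited results.

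\section{System Model and Problem Formulation}
We use the model of \cite{bu}. In each slot $t\in\{1,\ldots,T\}$, a base station (BS) picks one of $N\geq2$ users uniformly at random, independently across slots. The adversary chooses the set $B_i$ of slots in which it blocks user $i$, without seeing the choices of the BS. It can block at most one user per slot and at most $m$ slots in total. That is,
\begin{align}\label{eq:feas}
B_1,\ldots,B_N \text{ are disjoint},\qquad \sum_{i=1}^N|B_i|\leq m.
\end{align}
In \cite{bu}, the budget is $m=\lfloor\alpha T\rfloor$ with $\alpha<1$. We allow any integer $1\leq m\leq T$, and write $n=T-m$. A \emph{centered block} of size $m$ is a set of $m$ consecutive slots with $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$ slots to its left.

User $i$ is updated in slot $t$ if it is picked and $t\notin B_i$. Its age starts at $a_i(1)=1$. If it is updated in slot $t$, then $a_i(t+1)=1$, and otherwise, $a_i(t+1)=a_i(t)+1$. As in the analysis in \cite{bu}, the horizon is finite, and each slot is charged the age at its end. Thus, the adversary maximizes
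\begin{align}\label{eq:obj}
\Delta=\frac{1}{NT}\sum_{i=1}^N\sum_{t=1}^T\mathbb{E}[a_i(t+1)]
\end{align}
subject to (\ref{eq:feas}). Charging $a_i(t)$ instead makes slot $T$ irrelevant, and gives the same maximization over $T-1$ slots. Randomizing the sets $B_i$ independently of the BS only averages the values of (\ref{eq:obj}), so it cannot increase the maximum.

\section{Analysis of Age}
We first write the age as a sum over intervals, which are called trains in \cite{bu}. Let $q=1-\frac1N$, so that $0<q<1$. The number $a_i(t+1)-1$ counts the intervals of slots that end at $t$ and contain no update of user $i$. An interval $I$ contains no such update with probability $q^{|I\setminus B_i|}$. Hence,
\begin{align}\label{eq:W}
\Delta=1+\frac1{NT}\sum_{i=1}^N W(B_i),\qquad W(B)=\sum_I q^{|I\setminus B|},
\end{align}
where $I$ ranges over the nonempty intervals of $\{1,\ldots,T\}$.

The following lemma shows that the adversary does best by directing all of its blocked slots at one user.

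\begin{lemma}\label{lem:one}
If $B_1,\ldots,B_N$ are disjoint with union $B$, then
\begin{align}
\sum_{i=1}^N\big(W(B_i)-W(\emptyset)\big)\leq W(B)-W(\emptyset),
\end{align}
with equality if and only if at most one $B_i$ is nonempty.
\end{lemma}

\begin{proof}
Fix $I$, and let $y_i=q^{-|I\cap B_i|}-1\geq0$. Expanding the product below gives
\begin{align}
\sum_{i=1}^N y_i\leq\prod_{i=1}^N(1+y_i)-1=q^{-|I\cap B|}-1,
\end{align}
with equality if and only if at most one $y_i$ is positive. Multiply by $q^{|I|}$ and sum over $I$. If two of the sets are nonempty, the inequality is strict for $I=\{1,\ldots,T\}$.
\end{proof}

Next, we compute $W(B)$ for a set $B$ of $m$ slots. Let $c(t)=|\{1,\ldots,t\}\setminus B|$ for $0\leq t\leq T$. This is the clock that stops during blocked slots. For example, if $T=7$ and $B=\{2,4,5\}$, its readings are
\[
0,\ 1,\ \mathbf{1},\ 2,\ \mathbf{2},\ \mathbf{2},\ 3,\ 4,
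\]
with the readings at blocked slots in bold. The other readings are $0,1,\ldots,n$, wherever the blocked slots are placed. This observation gives the following lemma, in which
\begin{align}
G(n)=\sum_{0\leq j<k\leq n}q^{k-j},\qquad h(a)=\sum_{j=0}^n q^{|a-j|}.
\end{align}

\begin{lemma}\label{lem:clock}
If $|B|=m$, then
\begin{align}\label{eq:key}
W(B)=G(n)+\sum_{x\in B}h(c(x))+\sum_{\substack{x,y\in B\\ x<y}}q^{c(y)-c(x)}.
\end{align}
\end{lemma}

\begin{proof}
The interval $\{s+1,\ldots,t\}$ contains $c(t)-c(s)$ unblocked slots. Thus, $W(B)$ is the sum of $q^{|c(t)-c(s)|}$ over all two-element subsets $\{s,t\}$ of $\{0,\ldots,T\}$. On $\{0,\ldots,T\}\setminus B$, the clock takes each of the values $0,\ldots,n$ exactly once. Therefore, the pairs with zero, one and two elements in $B$ give the three terms of (\ref{eq:key}), respectively.
\end{proof}

We now obtain the main theorem by maximizing each term of (\ref{eq:key}) separately.

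\begin{theorem}\label{th:main}
Let $N\geq2$ and $1\leq m\leq T$. Under uniform random scheduling, a strategy satisfying (\ref{eq:feas}) maximizes $\Delta$ if and only if one $B_i$ is a centered block of size $m$ and all the others are empty.
\end{theorem}

\begin{proof}
By (\ref{eq:W}) and Lemma~\ref{lem:one}, a strategy is optimal if and only if it blocks a single user, in a set $B$ that maximizes $W(B)$ subject to $|B|\leq m$. Adding a slot to $B$ strictly increases $W(B)$, so we may take $|B|=m$ and use (\ref{eq:key}).

The term $G(n)$ does not depend on $B$. For the first sum, note that
\begin{align}
h(a+1)-h(a)=q^{a+1}-q^{n-a},\qquad 0\leq a<n,
\end{align}
has the sign of $n-2a-1$. Hence, $h$ is largest exactly at $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. In the second sum, every term is at most $1$. All of them equal $1$ exactly when $c$ is constant on $B$, that is, when $B$ is consecutive. In that case, the value of $c$ on $B$ is the number of slots to the left of $B$. Thus,
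\begin{align}\label{eq:max}
W(B)\leq G(n)+m\,h(\lfloor n/2\rfloor)+\binom m2,
\end{align}
with equality if and only if $B$ is a centered block.
\end{proof}

\section{Modified System Model: Sub-Carriers}
The proof of the main theorem is complete, and we turn to the second model of \cite{bu}. In each slot, the BS now also picks one of $N_{sub}\geq2$ sub-carriers, uniformly and independently of all other choices. The adversary selects in advance a set $B$ of at most $m$ slots, and blocks one sub-carrier in each of them. An update is lost if it is sent on a blocked sub-carrier.

A given user misses an update in slot $u$ with probability $w_u$, where $w_u=q$ for $u\notin B$, and $w_u=r=q+\frac1{NN_{sub}}$ for $u\in B$. This does not depend on which sub-carrier is blocked. As in (\ref{eq:W}),
\begin{align}
\Delta=1+\frac{V(B)}T,\qquad V(B)=\sum_I\prod_{u\in I}w_u.
\end{align}
Since $r<1$, the clock no longer stops during blocked slots. Instead, we remove the outermost blocked slot and use induction. The following theorem contains \cite[Theorem~3]{bu}, and its proof uses the time reversal symmetry noted in \cite[Lemma~3]{bu}.

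\begin{theorem}\label{th:sub}
Let $N,N_{sub}\geq2$ and $1\leq m\leq T$. Under uniform random choices of users and sub-carriers, a set $B$ of at most $m$ slots maximizes $\Delta$ if and only if it is a centered block of size $m$.
\end{theorem}

\begin{proof}
Since $r>q>0$, adding a slot strictly increases $V$, so we may take $|B|=m$. We use induction on $m$, starting from the trivial case $m=0$, in which we regard the empty set as centered.

Let $m\geq1$, and let $x=a+1$ be the first slot of $B$. Reversing time preserves $V$ and maps centered blocks to centered blocks. Thus, we may assume that at least $a$ slots follow the last slot of $B$, which gives $a\leq\lfloor n/2\rfloor$. Let $S_k=1+q+\cdots+q^k$. Removing $x$ from $B$ affects only the intervals containing $x$. Summing over their left and right endpoints separately,
\begin{align}
V(B)-V(B\setminus\{x\})=(r-q)S_a\sum_{t=x}^T\prod_{u=x+1}^t w_u.
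\end{align}
After $x$, there are $m-1$ blocked slots and $n-a$ unblocked slots. Each product above is largest when the blocked slots come first. Hence, $V(B)\leq V(B\setminus\{x\})+g(a)$, where
\begin{align}
g(a)=(r-q)S_a\Bigg(\sum_{j=0}^{m-2}r^j+r^{m-1}S_{n-a}\Bigg),
\end{align}
and equality holds if and only if $B$ is consecutive. The function $g$ is strictly increasing on $\{0,\ldots,\lfloor n/2\rfloor\}$, because $S_a$ is increasing and, for $a<\lfloor n/2\rfloor$,
\begin{align}
S_{a+1}S_{n-a-1}-S_aS_{n-a}=\frac{q^{a+1}-q^{n-a}}{1-q}>0.
\end{align}

Let $B^*$ be the centered block of size $m$ whose first slot is $x^*=\lfloor n/2\rfloor+1$. Then, $B^*\setminus\{x^*\}$ is a centered block of size $m-1$, and the induction hypothesis gives
\begin{align}
V(B)&\leq V(B\setminus\{x\})+g(a)\nonumber\\
&\leq V(B^*\setminus\{x^*\})+g(\lfloor n/2\rfloor)=V(B^*).
\end{align}
Equality requires that $B$ is consecutive and $a=\lfloor n/2\rfloor$, that is, $B=B^*$. Thus, the maximizers are $B^*$ and its mirror image, which are exactly the centered blocks.
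\end{proof}

\section{Discussion}
In the proof of Theorem~\ref{th:main}, Lemma~\ref{lem:clock} replaces the reflection, centering and merging arguments of \cite[Lemmas~3--5]{bu}. Lemma~\ref{lem:one} replaces the transfer of runs between users. It rests on the same convexity of the exponential as \cite[Lemma~6]{bu}, but treats all users and all runs at once. We assumed $N\geq2$ only to have $q>0$. Since $W$ and $V$ are polynomials in $q$, letting $q\to0$ shows that a centered block is also optimal for $N=1$, although it need not be the only optimum.

From (\ref{eq:W}), (\ref{eq:max}) and $W(\emptyset)=G(T)$, the largest age in the first model is exactly
\begin{align}
\Delta_{\max}=1+\frac{(N\!-\!1)G(T)+G(n)+m\,h(\lfloor n/2\rfloor)+\binom m2}{NT}.
\end{align}
Geometric series give $G(k)\leq(N-1)k$ and $h(a)\leq2N-1$. Thus, for $m=\lfloor\alpha T\rfloor$,
\begin{align}
\Delta_{\max}\leq\frac{\alpha^2T}{2N}+N+\alpha.
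\end{align}
On the other hand, as in \cite[Lemma~2]{bu}, blocking one user in $m$ consecutive slots forces $\Delta\geq\frac{1+\cdots+m}{NT}\geq\frac{m^2}{2NT}$ under any scheduler. For fixed $N$ and $\alpha>0$, the ratio of these two bounds tends to $1$ as $T\to\infty$, whereas the bounds in \cite{bu} give $1/\alpha^2$. The same leading term appears in the large-$T$ approximation of \cite{game}.

\section{Conclusion}
We gave a short proof that, against uniform random scheduling over a finite horizon, the best strategy fixed in advance is to block one user in a centered run of slots. The proof consists of one product inequality and one counting identity. A short induction gives the corresponding result with uniformly chosen sub-carriers. We did not consider non-uniform scheduling, or adversaries that react to the choices of the BS.

\end{document}
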